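# Convergence of Subgraph Iterations in Gaussian Graphical Models: A Bounded-Variation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— The means of a Gaussian graphical model can be computed by solving a sequence of problems on tractable subgraphs. Chandrasekaran, Johnson, and Willsky proved that in walk-summable models this procedure converges from any initial guess, with changing subgraphs and failing links, provided that every edge is updated infinitely often. We give a short, self-contained proof of their theorem in full generality. The message stored on an edge samples the sender's estimates in chronological order, so its total variation is controlled by that of the sender. This yields one linear inequality, which bounds the total variation of all the estimates. The proof needs no enumeration of walks, no contraction norm, and no division of time into rounds. It also shows that the estimates have a limit under every schedule, and it gives a sharp bound on the distance they travel.**

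***Index Terms*— Gauss-Markov random fields, walk-summability, subgraph preconditioners, asynchronous iterations, bounded variation.**

## I. Introduction

Estimation in a Gaussian graphical model amounts to solving a sparse linear system. When the graph is too large for a direct solution, one can repeatedly solve on a tractable subgraph and account for the other edges through earlier estimates. The Embedded Trees (ET) iteration [1] and block Gauss-Seidel (GS) are of this kind. In a sensor network, a node whose link has failed can reuse the last message it received [2].

Chandrasekaran, Johnson, and Willsky [3] combined these methods into one non-stationary algorithm. Their main theorem [3, Theorem 2] states that it converges in walk-summable models whenever each edge is updated infinitely often. They identify each estimate with a sum over a set of walks, prove that these sets are nested and exhaust all walks, and then reduce a general initial guess to zero.

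The simplest alternative known to us comes from the theory of asynchronous iterations, which goes back to Chazan and Miranker [4]; see [5, Ch. 6] and [6]. One uses bounds for splittings of H-matrices [7] to show that all subgraph solves contract a common weighted maximum norm. One then shows that the estimates and stored messages enter successively smaller boxes.

Closer in spirit to this paper is the analysis of relaxation in a freely chosen order, which goes back at least to Ostrowski [8]. For single-coordinate updates with a nonnegative iteration matrix, Hong, Mathieu, and Burnside [9] first obtain a limit by monotonicity and then identify it. They treat bounded delays by further comparison arguments. A weighted $\ell_1$ norm of the residual is used for single-coordinate updates in [10], and in [11] its descent yields a summability bound. Thus the plan of first proving that a limit exists and then identifying it is not new.

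In this paper, we carry out that plan by estimating the *total variation* of the estimate at each node. Delaying a sequence or skipping some of its terms cannot increase its total variation. Hence edges inside the current subgraph, cut edges, and failed links all obey the same inequality, whatever the signs of their weights and the lengths of the delays. We are not aware of an earlier use of this estimate for these algorithms. Our proofs invoke none of the results just cited.

Section II fixes notation, and Section III describes the algorithm. Section IV contains the proof and compares it with the earlier arguments. Section V treats adaptively chosen blocks, and Section VI concludes. The appendix proves the two companion theorems of [3], which the main proof does not use.

## II. Gaussian Graphical Models and Walk-Summability

### A. The estimation problem

Let $\mathcal G=(V,\mathcal E)$ be a finite graph, and write $s\sim t$ if $\{s,t\}\in\mathcal E$. A Gaussian model on $\mathcal G$ is given by a potential vector $h$ and a symmetric positive-definite information matrix $J$, whose nonzero off-diagonal entries correspond to the edges. We wish to compute the mean $\mu=J^{-1}h$.

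As in [3], we take $J=I-R$, where $R$ has zero diagonal. This loses no generality. If $D$ is the diagonal part of $J$, replacing $J$, $h$, and each estimate $\widehat x$ by $D^{-1/2}JD^{-1/2}$, $D^{-1/2}h$, and $D^{1/2}\widehat x$ turns the un-normalized algorithm into the normalized one.

### B. Walk-summable models

Absolute values and inequalities of vectors and matrices are taken entrywise. Let $\bar R=|R|$. The weight $\phi(w)$ of a walk $w$ is the product of the entries of $R$ along it, so $(\bar R^\ell)_{s,t}$ is the sum of $|\phi(w)|$ over the walks of length $\ell$ from $s$ to $t$.

**Definition 1:** The model is *walk-summable* if $\bar P\triangleq\sum_{\ell\ge0}\bar R^\ell$ has finite entries.

In that case $\bar P\ge0$ and $\bar P(I-\bar R)=I$. Multiplying $(I-\bar R)z\le b$ by $\bar P$ gives, for real vectors $z$ and $b$,

$$z\le b+\bar Rz\quad\Longrightarrow\quad z\le\bar Pb. \tag{1}$$

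This is the only consequence of walk-summability used in the main proof.

## III. Subgraph Iterations with Failing Links

We describe the most general algorithm of [3, Section III-C]. At iteration $n\ge1$, a *schedule* specifies a set $V_n\subseteq V$ of nodes to update and a set $\mathcal S_n\subseteq\mathcal E$ of edges with both ends in $V_n$. The other edges directed into $V_n$ form the set

$$\kappa_n=\{(s,t): t\in V_n,\ \{s,t\}\in\mathcal E\setminus\mathcal S_n\}.$$

The schedule also specifies the subset $\kappa_n^{active}\subseteq\kappa_n$ of links that do not fail. Let $R_{\mathcal S_n}$ be the $V_n\times V_n$ matrix that agrees with $R$ on the edges of $\mathcal S_n$ and is zero elsewhere, and let $J_{\mathcal S_n}=I-R_{\mathcal S_n}$.

Each node $t$ stores one message $M(s\to t)$ per neighbor $s$. The initial guess $\widehat x^{(0)}$ is arbitrary, and initially $M(s\to t)=R_{t,s}\widehat x_s^{(0)}$. Iteration $n$ has three steps.

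1) For $(s,t)\in\kappa_n^{active}$, overwrite $M(s\to t)$ with $R_{t,s}\widehat x_s^{(n-1)}$.

2) Keep $\widehat x_t^{(n)}=\widehat x_t^{(n-1)}$ for $t\notin V_n$, and obtain the remaining estimates by solving
$$\big(J_{\mathcal S_n}\widehat x^{(n)}_{V_n}\big)_t=h_t+\sum_{s:(s,t)\in\kappa_n}M(s\to t),\qquad t\in V_n. \tag{2}$$

3) For both orientations $(s,t)$ of each edge in $\mathcal S_n$, overwrite $M(s\to t)$ with $R_{t,s}\widehat x_s^{(n)}$.

Without failures, $V_n=V$ gives ET, and taking $\mathcal S_n$ to be all edges within $V_n$ gives block GS.

**Lemma 1:** In a walk-summable model, (2) has a unique solution.

**Proof**: Suppose $J_{\mathcal S_n}z=0$, and extend $z$ by zero to $V$. Then $|z|\le\bar R|z|$, so $z=0$ by (1). □

**Definition 2:** A directed edge $(s,t)$ is *updated* at iteration $n$ if $\{s,t\}\in\mathcal S_n$ or $(s,t)\in\kappa_n^{active}$. A schedule is *fair* if each directed edge is updated infinitely often and each isolated node belongs to some $V_n$.

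Fairness is exactly the hypothesis of [3, Definition 2 and footnote 5]. It puts no bound on the time between updates.

## IV. Convergence Analysis

### A. Bounded variation and convergence

At the end of iteration $n$, the message $M(s\to t)$ equals $R_{t,s}\widehat x_s^{(\tau_n(s,t))}$, where $\tau_0(s,t)=0$ and

$$\tau_n(s,t)=\begin{cases}n,&\{s,t\}\in\mathcal S_n,\\ n-1,&(s,t)\in\kappa_n^{active},\\ \tau_{n-1}(s,t),&\text{otherwise.}\end{cases} \tag{3}$$

The time stamp $\tau_n(s,t)$ is nondecreasing in $n$ and is at most $n$.

Let $h^{(n)}=h-J\widehat x^{(n)}$ be the residual. Put $d_t^{(n)}=0$ if $t\in V_1\cup\dots\cup V_n$, and $d_t^{(n)}=h_t^{(0)}$ otherwise. Then, for all $t\in V$ and $n\ge0$,

$$\widehat x_t^{(n)}=h_t-d_t^{(n)}+\sum_{s\sim t}R_{t,s}\,\widehat x_s^{(\tau_n(s,t))}. \tag{4}$$

Indeed, for $n=0$ this is the definition of $h^{(0)}$. For $t\in V_n$ it is (2) with the terms from $\mathcal S_n$ moved to the right. For $t\notin V_n$, no term of (4) changes at iteration $n$.

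**Proposition 1:** (*Bounded variation*) In a walk-summable model, for every schedule and every initial guess,

$$\sum_{n=1}^\infty\big|\widehat x^{(n)}-\widehat x^{(n-1)}\big|\le\bar P\,|h^{(0)}|. \tag{5}$$

In particular, $\widehat x^{(n)}$ has a limit $\widehat x^{(\infty)}$.

**Proof**: Fix $N$, and let $L=\sum_{n=1}^N|\widehat x^{(n)}-\widehat x^{(n-1)}|$. The time stamps $\tau_n=\tau_n(s,t)$ of any directed edge satisfy $0=\tau_0\le\dots\le\tau_N\le N$. By the triangle inequality,

$$\sum_{n=1}^N\big|\widehat x_s^{(\tau_n)}-\widehat x_s^{(\tau_{n-1})}\big|\le\sum_{n=1}^N\ \sum_{\tau_{n-1}<k\le\tau_n}\big|\widehat x_s^{(k)}-\widehat x_s^{(k-1)}\big|\le L_s.$$

Also, $d_t^{(n)}$ changes at most once, from $h_t^{(0)}$ to $0$. Summing the absolute increments of (4) therefore gives

$$L\le|h^{(0)}|+\bar RL.$$

By (1), $L\le\bar P|h^{(0)}|$. Now let $N\to\infty$. □

The main theorem of [3] follows by passing to the limit.

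**Theorem 1:** In a walk-summable model, $\widehat x^{(n)}\to J^{-1}h$ for every fair schedule and every initial guess.

**Proof**: By fairness, $\tau_n(s,t)\to\infty$ for each directed edge. Moreover, each node lies in some $V_n$, so $d^{(n)}=0$ for large $n$. Letting $n\to\infty$ in (4) gives $\widehat x^{(\infty)}=h+R\widehat x^{(\infty)}$, that is, $J\widehat x^{(\infty)}=h$. □

### B. Comparison with earlier arguments

The proof in [3] passes through the walk-sum representation (its Proposition 1), a lemma on leading sub-walks (Lemma 2), nesting (Proposition 3), completeness (Proposition 4), and a shift of the initial guess (Appendix E). Each has its own induction. None of these five statements is used above.

The contraction argument needs four ingredients:

1) a vector $v>0$ and a number $\gamma<1$ with $\bar Rv\le\gamma v$;
2) a bound, uniform over all subgraphs, showing that a solve contracts the $v$-weighted error of its inputs;
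3) an induction on time, showing that the estimates and stored messages never leave a box that they have all entered;
4) an induction on rounds of updates, or a limit-superior argument, showing that the box shrinks to a point.

Proposition 1 replaces all four by one estimate. No weight vector is chosen. The solve is never estimated, since in (4) an edge of $\mathcal S_n$ is just an edge with zero delay. Boundedness and convergence are obtained together, and fairness serves only to identify the limit.

The estimate (5) is also sharp. If $R\ge0$ and $h^{(0)}\ge0$, then $\mu-\widehat x^{(0)}=\bar Ph^{(0)}$, so every fair schedule attains equality. The contraction argument has benefits of its own: it gives a geometric rate per round, and it allows an older message to overwrite a newer one. Neither is part of the theorem or the protocol of [3].

### C. Special cases and the converse

If no link fails, all edges directed into $t$ are updated whenever $t\in V_n$. Theorem 1 thus gives [3, Corollary 1].

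**Corollary 1:** In a walk-summable model without link failures, $\widehat x^{(n)}\to J^{-1}h$ whenever each node lies in infinitely many $V_n$. In particular, ET converges for every sequence of subgraphs.

The case $\widehat x^{(0)}=0$ is stated separately in [3, Theorem 1], in terms of sets of walks. Appendix A recovers that formulation. Appendix B proves the following converse, which is [3, Theorem 3].

**Theorem 2:** If $J$ is positive-definite but not walk-summable, then some stationary ET iteration is ill-posed or fails to converge from some initial guess.

## V. Adaptive Iterations

The greedy block rule of [3, Section VI-A.2] begins each block with a node of largest absolute residual. It does not enforce fairness, and its convergence is supported there by simulation. For exact block solves, the classical Gauss-Southwell energy argument applies. Since Proposition 1 holds for all schedules, it covers any choice of subgraphs within the blocks as well.

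**Corollary 2:** Suppose that the model is walk-summable, no link fails, and each $V_n$ contains a node $t$ maximizing $|h_t^{(n-1)}|$ over $V$. Then $\widehat x^{(n)}\to J^{-1}h$.

**Proof**: By Proposition 1, $h^{(n)}\to h^{(\infty)}\triangleq h-J\widehat x^{(\infty)}$. Some fixed node $t$ is a maximizer and lies in $V_n$ for infinitely many $n$. Hence $|h_t^{(\infty)}|=\max_s|h_s^{(\infty)}|$. For these $n$ we have $d_t^{(n)}=0$ and $\tau_n(s,t)\ge n-1$ for all $s\sim t$. Passing to the limit in (4) gives $h_t^{(\infty)}=0$, so $h^{(\infty)}=0$. □

## VI. Conclusion

We have derived the convergence theorem of [3] from two properties of its algorithm. Once a node has been updated, its estimate is its potential plus its stored messages. In addition, those messages follow the neighbors' estimates in chronological order. In a walk-summable model these properties bound the total variation of the estimates, independently of the subgraphs and the link failures. The bound does not say when the movement occurs, so rates of convergence require further information about the schedule.

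## Appendix

### A. The walk-sum formulation

Assume that the model is walk-summable. The sets $\mathcal W_n(s\to t)$ of [3, (18)–(20)] are defined as follows. They are empty for $n=0$, and $\mathcal W_n(s\to t)=\mathcal W_{n-1}(s\to t)$ for $t\notin V_n$. For $t\in V_n$, the set consists of

- the walks from $s$ to $t$ in the graph $(V_n,\mathcal S_n)$, and
- the walks formed from a member of $\mathcal W_{\tau_n(u,v)}(s\to u)$, a step $(u,v)\in\kappa_n$, and a walk from $v$ to $t$ in $(V_n,\mathcal S_n)$.

For $(u,v)\in\kappa_n$, the time stamp $\tau_n(u,v)\le n-1$ is the index called $r_n(u\to v)$ in [3]. Let

$$y_t^{(n)}=\sum_{s\in V}h_s\sum_{w\in\mathcal W_n(s\to t)}\phi(w).$$

Then [3, Theorem 1] asserts that $y^{(n)}\to J^{-1}h$ for fair schedules.

To deduce this, we repeat the decomposition used in [3, Appendix B]. All sums converge absolutely by Definition 1. A walk of the first kind has no step outside $\mathcal S_n$. In a walk of the second kind, $(u,v)$ is the last such step. Thus each walk is listed exactly once. The walks from $v$ to $t$ in $(V_n,\mathcal S_n)$ have total weight $\sum_{\ell\ge0}(R_{\mathcal S_n}^\ell)_{t,v}=(J_{\mathcal S_n}^{-1})_{t,v}$. Therefore, for $t\in V_n$,

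$$y_t^{(n)}=\sum_{v\in V_n}(J_{\mathcal S_n}^{-1})_{t,v}\Big(h_v+\sum_{u:(u,v)\in\kappa_n}R_{v,u}\,y_u^{(\tau_n(u,v))}\Big),$$

while $y_t^{(n)}=y_t^{(n-1)}$ for $t\notin V_n$. This is the recursion (2) with initial guess zero, so Theorem 1 applies. □

### B. Proof of Theorem 2

We use the subgraph chosen in [3, Appendix F]. In place of the splitting criterion cited there, we use a quadratic identity of the classical Householder-John type (see [12]).

Let $B=I-\bar R$. If $B$ were positive-definite, each eigenvalue $\lambda$ of $\bar R$, with unit eigenvector $z$, would satisfy $|\lambda|\le|z|^T\bar R|z|<1$. The model would then be walk-summable. Hence there is a vector $e_0\ne0$ with $e_0^TBe_0\le0$.

At every iteration, take $V_n=V$, let $\mathcal S_n=\mathcal S$ consist of the edges with $R_{s,t}>0$, and let no link fail. Then $J_{\mathcal S}=(B+J)/2$. If this matrix is singular, the iteration is ill-posed. Otherwise, start from $\widehat x^{(0)}=\mu+e_0$. The errors $e_n=\widehat x^{(n)}-\mu$ satisfy $J_{\mathcal S}e_n=(J_{\mathcal S}-J)e_{n-1}$, or equivalently

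$$B(e_{n-1}-e_n)=J(e_{n-1}+e_n). \tag{6}$$

Suppose that $e_n$ converges. By (6), its limit is zero. Multiply (6) on the left by $(e_{n-1}+e_n)^T$ and sum over $n$. Since $B$ is symmetric, the left side telescopes, giving

$$0\ge e_0^TBe_0=\sum_{n=1}^\infty(e_{n-1}+e_n)^TJ(e_{n-1}+e_n).$$

As $J$ is positive-definite, $e_n=-e_{n-1}$ for every $n$. Because $e_0\ne0$, this contradicts $e_n\to0$. □

## References

[1] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky, "Embedded Trees: Estimation of Gaussian processes on graphs with cycles," *IEEE Transactions on Signal Processing*, vol. 52, no. 11, pp. 3136–3150, 2004.

[2] V. Delouille, R. Neelamani, and R. Baraniuk, "Robust distributed estimation using the embedded subgraphs algorithm," *IEEE Transactions on Signal Processing*, vol. 54, pp. 2998–3010, 2006.

[3] V. Chandrasekaran, J. K. Johnson, and A. S. Willsky, "Estimation in Gaussian graphical models using tractable subgraphs: A walk-sum analysis," *IEEE Transactions on Signal Processing*, vol. 56, no. 5, pp. 1916–1930, 2008.

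[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[6] A. Frommer and D. B. Szyld, "On asynchronous iterations," *Journal of Computational and Applied Mathematics*, vol. 123, pp. 201–216, 2000.

[7] A. Frommer and D. B. Szyld, "H-splittings and two-stage iterative methods," *Numerische Mathematik*, vol. 63, pp. 345–356, 1992.

[8] A. M. Ostrowski, "Determinanten mit überwiegender Hauptdiagonale und die absolute Konvergenz von linearen Iterationsprozessen," *Commentarii Mathematici Helvetici*, vol. 30, pp. 175–210, 1956.

[9] D. Hong, F. Mathieu, and G. Burnside, "Convergence of the D-iteration algorithm: convergence rate and asynchronous distributed scheme," arXiv:1301.3007, 2013.

[10] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," *Numerical Algorithms*, vol. 92, pp. 639–664, 2023.

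[11] "Tabular TD descends the absolute Bellman error," arXiv:2612.31756, 2026.

[12] J. M. Ortega and R. J. Plemmons, "Extensions of the Ostrowski-Reich theorem for SOR iterations," *Linear Algebra and its Applications*, vol. 28, pp. 177–191, 1979.
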